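# From Modes to Categories: Sharp Limits on Attributing Spectral Disagreement to Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

PromptSplit compares two prompt-guided generative models through the difference of their joint prompt–output kernel covariances, and interprets the leading eigenvectors as prompt categories on which the models disagree. These eigenvectors need not factor into a prompt part and an output part, and the existing justification assumes well-separated clusters. We determine what the spectrum certifies without that assumption. To recover a fraction $\rho$ of the top-$k$ eigenvalue mass by comparing outputs within prompt categories, the number of categories needed in the worst case is $\exp\Theta\bigl(1+k\log\frac1{1-\rho^2}\bigr)$, for all $k\ge6$ and $0<\rho<1$. The upper bound holds for all normalized kernels in all dimensions, and Gaussian kernels attain the lower bound. A single category recovers a fraction $\sqrt{2/(\pi e)}$ of the largest absolute eigenvalue, and this constant is optimal. The sign of a mode is much less robust. A positive eigenvalue $\lambda$ guarantees a category on which the test model dominates by only $\exp(-(c_*+o(1))/\sqrt\lambda)$, with the sharp constant $c_*\approx0.4024$.

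## 1 Introduction

Two generative models can have similar aggregate scores and still respond differently to particular kinds of prompts. Lotfian, Jalali and Farnia [1] introduced PromptSplit to find these prompts. The method diagonalizes
$$\Lambda=C_{T\otimes X}-\eta\,C_{T\otimes Y},$$
where $T$ is the prompt, $X$ and $Y$ are the outputs of the test and reference models, and the covariances use tensor products of prompt and output features. Each leading eigenvector, or *mode*, is reported as a prompt category together with a type of output.

This interpretation is justified when the joint distributions are mixtures of tight, well-separated clusters [2]. In general, a mode is a sum of many prompt–output products and singles out no set of prompts. This raises a question: *if PromptSplit finds $k$ modes of disagreement, how many prompt categories does it take to exhibit that disagreement?*

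We make the question precise through the check that a user would perform. Fix a set $S$ of prompts, pool each model's outputs over $S$, and form the prompt-free covariance difference $\Lambda_S$ of [2], weighted by the probability of $S$. A partition of the prompts explains the modes if the eigenvalue mass of its operators $\Lambda_S$ accounts for theirs. The cluster picture suggests that about $k$ categories should suffice. Since the feature spaces can be infinite-dimensional and the eigenvalues arbitrarily small, it is not evident that any function of $k$ suffices.

In summary, this work (i) rounds $k$ modes to a number of categories that depends only on $k$ and the desired relative accuracy, (ii) proves a matching exponential lower bound for Gaussian kernels at every accuracy, (iii) finds the optimal constant for attributing the leading mode to one category, and (iv) determines the sharp exponential rate at which the sign of a mode can be lost.

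## 2 Related Works

**Spectral comparison of generative models.** Zhang, Li and Farnia [2] show that the positive eigenvalues of a Gaussian kernel covariance difference approximate differences of mixture weights. Their error bound is small when the components are narrow and far apart. The theory in [1] concerns the computation and approximation of the spectrum of $\Lambda$. We know of no earlier bound relating that spectrum to sets of prompts for general distributions.

**Classical simulation of quantum measurements.** Our rounding problem resembles replacing a known quantum state by a classical message before it is measured jointly with an unknown state. Naik et al. [3] show that no finite message does this exactly, even for a qubit, and that finite messages suffice for a depolarized qubit. For a receiver with no quantum input, Castellano et al. [4] give approximate simulations whose cost grows with the dimension. The bounds of Shi and Zhu [5] and of Gosset and Smolin [6] depend instead on a norm or the rank of the observable. They approximate a scalar to additive error $\varepsilon$ using a number of bits polynomial in $1/\varepsilon$. We need an unbiased operator-valued approximation with norm at most $1+\varepsilon$, and obtain one from $O(k\log(1/\varepsilon))$ bits in every dimension.

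**Rounding and correlation inequalities.** We use several existing ideas. Rejection sampling with shared randomness is standard [7], and two independent sketches are used to remove bias in [6]. The threshold rule behind Theorem 2 is a Gaussian version of the response functions in [8, 9], and the averaging argument is related to [10]. The noise allocation in Theorem 3 is classical water-filling. Lemma 2 is a geometric-mean variant of the correlation inequality of Chakrabarti and Regev [11]. We prove it in full and claim no priority for it.

## 3 Preliminaries

### 3.1 Joint Kernel Covariance Differences

An *instance* consists of a prompt distribution on $\mathcal T$ shared by both models, conditional laws $P_{X|T}$ and $P_{Y|T}$, a weight $\eta>0$, and normalized prompt and output kernels. The measurable feature maps $\phi_t$ and $\psi_x$ of these kernels take unit-vector values in real separable Hilbert spaces $\mathcal H_T$ and $\mathcal H_X$. Put
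$$\Delta_t=\mathbb E[\psi_X\psi_X^\top\mid T=t]-\eta\,\mathbb E[\psi_Y\psi_Y^\top\mid T=t].$$
The PromptSplit operator is then
$$\Lambda=\mathbb E[\phi_T\phi_T^\top\otimes\Delta_T].$$
This includes the empirical operator of [1] when both models answer the same list of prompts. The Gaussian kernel is $e^{-|x-x'|^2/2}$.

### 3.2 Norms and Witnesses

We write $|\cdot|$ for the norm of a vector, and $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. For symmetric $A$, let $\lambda_+(A)=\sup_{|b|\le1}b^\top Ab$. Logarithms are natural.

Let $\|\Lambda\|_{(k)}$ be the sum of the $k$ largest absolute eigenvalues of $\Lambda$. A *$k$-witness* is a symmetric operator $W$ of rank at most $k$ with $\|W\|\le1$. Then $\|\Lambda\|_{(k)}$ is the maximum of $\operatorname{Tr}(W\Lambda)$ over $k$-witnesses.

For $a,a'\in\mathcal H_T$, define the symmetric operator $W[a,a']$ on $\mathcal H_X$ by
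$$b^\top W[a,a']\,b=\langle a\otimes b,\,W(a'\otimes b)\rangle.$$
It is bilinear in $(a,a')$, and
$$\operatorname{Tr}(W\Lambda)=\mathbb E\operatorname{Tr}\bigl(W[\phi_T,\phi_T]\,\Delta_T\bigr).\tag{1}$$

## 4 Method

### 4.1 Rounding Modes to Prompt Categories

**Definition 1.** For a measurable set $S$ of prompts, let $\Lambda_S=\mathbb E[\mathbf 1_S(T)\Delta_T]$. The disagreement visible with $N$ categories is
$$D_N=\sup\sum_{j=1}^N\|\Lambda_{S_j}\|_1,$$
where the supremum is over partitions of $\mathcal T$ into $N$ possibly empty sets. Let $N(k,\rho)$ be the least $N$ such that $D_N\ge\rho\|\Lambda\|_{(k)}$ in every instance.

The categories are unrestricted, and each is credited with its whole spectrum. Lower bounds on $N(k,\rho)$ therefore apply to every clustering algorithm.

For upper bounds, we replace $W[\phi_t,\phi_t]$ by a random operator that has the same mean and is selected from a short list.

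> **Algorithm 1: Rounding by shared rejection sampling**
>
> **Input:** a probability measure $\mu$, probability measures $\nu_t$ with $d\nu_t/d\mu\le M$, and an integer $n$.
>
> **Output:** prompt categories $S_0,\dots,S_n$.
>
> 1. Draw independent $z_1,\dots,z_n\sim\mu$ and $U_1,\dots,U_n\sim\mathrm{Unif}[0,1]$.
> 2. Put $t$ in $S_j$ for the first $j$ such that $MU_j<(d\nu_t/d\mu)(z_j)$.
> 3. If there is no such $j$, put $t$ in $S_0$.

**Proposition 1.** *Suppose that symmetric operators $B(z)$ satisfy, for every $t$,*
$$\mathbb E_{\nu_t}B=W[\phi_t,\phi_t],\qquad \|B\|\le L\quad\nu_t\text{-almost surely}.$$
*Then the categories of Algorithm 1 satisfy*
$$\mathbb E\sum_j\|\Lambda_{S_j}\|_1\ge\frac{1-e^{-n/M}}{L}\operatorname{Tr}(W\Lambda).$$

*Proof.* See Appendix A.1.

In our constructions, $\nu_t$ depends only on $\phi_t$ and $W$. Assigning a prompt to its category thus requires no further generations. These constructions give the upper bound in the main result.

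**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $k\ge6$ and $0<\rho<1$,*
$$c\Bigl(1+k\log\frac1{1-\rho^2}\Bigr)\le\log N(k,\rho)\le C\Bigl(1+k\log\frac1{1-\rho^2}\Bigr).$$
*The upper bound holds for every $k\ge1$. The lower bound holds even when $\eta=1$ and both kernels are Gaussian.*

*Proof.* See Appendices A.2 and A.3.

In the worst case, one category per mode recovers only a $\Theta(\sqrt{\log k/k})$ fraction of the mass. Recovering half of it takes $e^{\Theta(k)}$ categories, and recovering a fraction $1-\varepsilon\ge1/2$ takes $(1/\varepsilon)^{\Theta(k)}$.

The last bound is the delicate one. Adding noise at one fixed scale gives only $\exp O(k/\varepsilon^2)$ categories. We instead choose the noise for each prompt according to the least distance from a unit product vector $\phi_t\otimes b$ to the span of the modes. A prompt at large distance tolerates coarse noise without pushing the norm above one. The prompts at small distance need fine noise, but at that scale they can be covered as efficiently as a $k$-dimensional ball.

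### 4.2 One Category for the Leading Mode

For the leading mode, it is enough to threshold a Gaussian process whose covariance is the prompt kernel. To track which model dominates, define
$$\beta=\sup_S\lambda_+(\Lambda_S).$$

**Theorem 2.** *Let $\kappa=\sqrt{2/(\pi e)}\approx0.484$. In every instance,*
$$\sup_S\|\Lambda_S\|\ge\kappa\|\Lambda\|,$$
*and no larger constant is valid. Moreover, if $\lambda=\lambda_+(\Lambda)$, $\lambda_0=\lambda_+(-\Lambda_{\mathcal T})$ and $Z\sim\mathcal N(0,1)$, then*
$$\beta\ge\mathbb E\bigl(\lambda(Z^2-1)-\lambda_0\bigr)_+.$$

*Proof.* See Appendix A.4.

If $\eta=1$ and the models have the same pooled output distribution, then $\lambda_0=0$ and $\beta\ge\kappa\lambda$. Disagreement that is invisible to the prompt-free method can therefore always be attributed to a category with the correct sign.

## 5 The Sign of a PromptSplit Mode

Positive eigenvalues are interpreted in [1] as modes in which the test model dominates. The next theorem determines how much dominance a positive eigenvalue certifies on its own.

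**Theorem 3.** *Let $\beta_*(\lambda)$ be the infimum of $\beta$ over instances with $\eta=1$ and $\lambda_+(\Lambda)\ge\lambda$. As $\lambda\to0$,*
$$\beta_*(\lambda)=\exp\Bigl(-\frac{c_*+o(1)}{\sqrt\lambda}\Bigr),\qquad c_*=\max_{x>0}\frac{\log(1+x^2)}{2x}\approx0.4024.$$
*If both kernels are required to be Gaussian, the infimum is $\exp(-\Theta(1/\sqrt\lambda))$.*

*Proof.* See Appendix A.5.

In the extremal examples, Theorem 2 still provides a category with a mode of size at least about $\kappa\lambda$. That mode favors the *reference* model, although the PromptSplit eigenvalue is positive.

These examples spread part of the test model's mass too thinly to form a mode. This requires a large output feature space. Indeed, for $\eta=1$ each $\Lambda_S$ has trace zero, so Theorem 2 gives $\beta\ge\kappa\lambda/\dim\mathcal H_X$.

## 6 Conclusion

The spectrum of PromptSplit certifies disagreement on prompt categories without any clustering assumption. The magnitude of the leading mode transfers to one category with the optimal factor $\sqrt{2/(\pi e)}$. However, $k$ modes can require exponentially many categories, and a positive mode can correspond to exponentially little dominance by the test model.

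These are worst-case results for matched prompt distributions, and we report no experiments. The constants in Theorem 1 are not optimized and are too large for direct practical use. The constants $\kappa$ and $c_*$ are shown to be sharp using linear kernels. Their optimal values for Gaussian kernels remain open.

## Appendix A: Proofs

When proving a guarantee for all instances, we may assume that both feature spaces are finite-dimensional and that $\phi$ takes finitely many values. To see this, approximate $\phi$ pointwise by simple unit-vector-valued maps. Replace $\Delta_t$ by $P\Delta_tP$, where the finite-rank projections $P$ increase to the identity. By dominated convergence, the resulting operators converge to $\Lambda$ in trace norm. Compressing $\Lambda_S$ increases none of $\|\Lambda_S\|_1$, $\|\Lambda_S\|$ and $\lambda_+(\Lambda_S)$. Our guarantees use only that the two covariances in $\Delta_t$ are positive semidefinite with trace at most one, and compression preserves this.

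### A.1 Proof of Proposition 1

We may assume that $\operatorname{Tr}(W\Lambda)\ge0$. Set $B=0$ wherever $\|B\|>L$, which changes none of the means.

For fixed $t$, each draw is accepted with probability $1/M$, and an accepted draw has law $\nu_t$. Hence
$$\mathbb E\sum_{j=1}^n\mathbf 1_{S_j}(t)B(z_j)=p\,W[\phi_t,\phi_t],\qquad p=1-(1-1/M)^n\ge1-e^{-n/M}.$$
Pair this identity with $\Delta_t$ and average over $t$. By (1),
$$p\operatorname{Tr}(W\Lambda)=\mathbb E\sum_{j=1}^n\operatorname{Tr}\bigl(B(z_j)\Lambda_{S_j}\bigr)\le L\,\mathbb E\sum_j\|\Lambda_{S_j}\|_1.\qquad\square$$

### A.2 Proof of Theorem 1: Upper Bound

Fix an optimal $k$-witness $W$. We use the following fact twice. Let $g$ be a standard Gaussian vector and $v$ a fixed vector. Suppose an event is invariant under $g\mapsto-g$, has probability at least $p$, and implies $\langle g,v\rangle\le3|v|$. Conditioned on this event, $v+g$ has mean $v$, and its density relative to $\mathcal N(0,I)$ is at most
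$$p^{-1}e^{|v|^2/2+3|v|}\le p^{-1}e^{|v|^2+5}.\tag{2}$$

**The case $\rho\le1/2$.** Extend $a\otimes a'\mapsto W[a,a']$ to a linear map $\mathcal W$. Let $G$ be standard Gaussian in $\mathcal H_T\otimes\mathcal H_T$, with law $\mu$. Then
$$\mathbb E\|\mathcal W(G)\|_F^2=\sum_{i,j}\|W[e_i,e_j]\|_F^2\le\|W\|_F^2\le k.$$
Put $m=64\rho^2k$. Let $\nu_t$ be the law of $\sqrt m\,\phi_t\otimes\phi_t+G$ conditioned on
$$|\langle G,\phi_t\otimes\phi_t\rangle|\le2,\qquad\|\mathcal W(G)\|_F\le2\sqrt k.$$
By Markov's inequality, this symmetric event has probability at least $1/2$. By (2), we may take $M=2e^{m+5}$.

Under $\nu_t$, the operator $B(z)=\mathcal W(z)/\sqrt m$ has mean $W[\phi_t,\phi_t]$ and norm at most $1+1/(4\rho)\le3/(4\rho)$. Since $1-e^{-2}>3/4$, Proposition 1 with $n=\lceil2M\rceil$ gives
$$N(k,\rho)\le2+4e^{64\rho^2k+5}.\tag{3}$$

**The case $\rho=1-\varepsilon>1/2$.** Let $\Pi$ be the orthogonal projection onto the range $\mathcal R$ of $W$. For $a\in\mathcal H_T$ and unit $\phi\in\mathcal H_T$, define
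$$|a|_\Pi=\max_{|b|=1}|\Pi(a\otimes b)|,\qquad\theta(\phi)=\min_{|b|=1}|(I-\Pi)(\phi\otimes b)|.$$
The seminorm $|a|_\Pi$ is at most $|a|$. Since $W=\Pi W\Pi$, we have $\|W[a,a']\|\le|a|_\Pi|a'|_\Pi$.

**Lemma 1.**

*(a) For $0<h\le1$, the unit vectors with $\theta(\phi)\le h$ can be covered by at most $2(3/h)^k$ balls of radius $4h$.*

*(b) For each unit $\phi$, there is a seminorm $q$ on $\phi^\perp$ such that $\mathbb E\,q(g)^2\le k$ for standard Gaussian $g\in\phi^\perp$, and*
$$|\phi+\xi|_\Pi^2\le1+q(\xi)^2-\bigl(\theta(\phi)-q(\xi)\bigr)_+^2\qquad\text{for all }\xi\perp\phi.$$

*Proof.* (a) Partition the unit ball of $\mathcal R$ into at most $(3/h)^k$ cells of diameter at most $2h$. For each $\phi$ with $\theta(\phi)\le h$, choose a minimizing $b$ and label $\phi$ by the cell containing $\Pi(\phi\otimes b)$. If $\phi$ and $\phi'$ have the same label, then $|\phi\otimes b-\phi'\otimes b'|\le4h$. Consequently,
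$$\min_\pm|\phi\pm\phi'|^2=2-2|\langle\phi,\phi'\rangle|\le2-2\langle\phi,\phi'\rangle\langle b,b'\rangle\le16h^2.$$
Take as centers one representative of each label and its negative.

(b) Let $P$ project onto $\phi^\perp\otimes\mathcal H_X$, and let $\Pi'$ project onto $P\mathcal R$. Set $q(\xi)=\max_{|b|=1}|\Pi'(\xi\otimes b)|$. Then
$$\mathbb E\,q(g)^2\le\sum_j\mathbb E|\Pi'(g\otimes e_j)|^2=\operatorname{Tr}\Pi'\le k.$$
Fix a unit vector $b$ and put $z=\Pi'(\xi\otimes b)$. For every $w\in\mathcal R$,
$$\langle w,\xi\otimes b\rangle=\langle Pw,\xi\otimes b\rangle=\langle Pw,z\rangle=\langle w,z\rangle.$$
Thus $\Pi(\xi\otimes b)=\Pi z$. Since $z\perp\phi\otimes b$,
$$|\Pi((\phi+\xi)\otimes b)|^2=1+|z|^2-|(I-\Pi)(\phi\otimes b+z)|^2\le1+|z|^2-(\theta(\phi)-|z|)_+^2.$$
The right side increases with $|z|$, and $|z|\le q(\xi)$. $\square$

Let $h_0$ be the power of two in $(\sqrt\varepsilon/2,\sqrt\varepsilon\,]$. For each scale $h\in\{1,\frac12,\dots,h_0\}$, fix a cover from Lemma 1(a), and put $\sigma_h=h/(8\sqrt k)$. The number of pairs $(h,a)$ consisting of a scale and a center is
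$$Q\le4(6/\sqrt\varepsilon)^k.$$
Let $\mu$ be the uniform mixture, over these pairs, of $\mathcal N(a,\sigma_h^2I)^{\otimes2}$.

Given $\phi=\phi_t$, take the smallest scale $h\ge\theta(\phi)$ and a center $a$ at that scale with $|\phi-a|\le4h$. Then $v=(\phi-a)/\sigma_h$ satisfies $|v|\le32\sqrt k$. Write a standard Gaussian vector as $g=\zeta\phi+g_\perp$, and condition on
$$|\zeta|\le\varepsilon,\qquad q(g_\perp)\le2\sqrt k,\qquad|\langle g_\perp,v\rangle|\le2|v|.$$
The first condition has probability at least $2\varepsilon/5$. It is independent of the other two, which hold together with probability at least $1/2$. The event is symmetric and implies $\langle g,v\rangle\le3|v|$.

Put $\hat\phi=\phi+\sigma_hg$, so that $\mathbb E\hat\phi=\phi$. We have $q(\sigma_hg_\perp)\le h/4$, and there are two cases.

- If $h>h_0$, then $\theta(\phi)>h/2$, and Lemma 1(b) gives $|\phi+\sigma_hg_\perp|_\Pi\le1$.
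- If $h=h_0$, Lemma 1(b) gives $|\phi+\sigma_hg_\perp|_\Pi\le\sqrt{1+\varepsilon/16}$.

In both cases,
$$|\hat\phi|_\Pi\le1+\varepsilon/32+\varepsilon/8\le1+\varepsilon/6.$$

Let $\nu_t$ be the law of two independent copies of $\hat\phi$, and let $B(z,z')=W[z,z']$. By bilinearity, $B$ has the required mean. Its norm is at most $(1+\varepsilon/6)^2\le1+\varepsilon/2$. By (2), we may take
$$M=Q\,(5/\varepsilon)^2e^{2048k+10}.$$
With $n=\lceil2M/\varepsilon\rceil$, Proposition 1 recovers a fraction at least $(1-\varepsilon/2)/(1+\varepsilon/2)\ge1-\varepsilon$. Hence, for an absolute constant $C_1$,
$$N(k,1-\varepsilon)\le C_1^k\,\varepsilon^{-k/2-3}.\tag{4}$$

Finally, $\log\frac1{1-\rho^2}$ is comparable to $\rho^2$ for $\rho\le1/2$ and to $\log\frac1{1-\rho}$ for $\rho\ge1/2$. So (3) and (4) prove the upper bound. $\square$

### A.3 Proof of Theorem 1: Lower Bound

Let $d=\lfloor(k-2)/4\rfloor$, so that $d\ge k/9$. The Gaussian kernel on $\mathbb R^d$ has the feature map
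$$\phi_x=e^{-|x|^2/2}\Bigl(e_0\oplus x\oplus\frac{x^{\otimes2}}{\sqrt{2!}}\oplus\cdots\Bigr).$$
Let $F$ fix $e_0\otimes e_0$, exchange $e_0\otimes e_i$ with $e_i\otimes e_0$ for $1\le i\le d$, and vanish on the orthogonal complement of these vectors. It is a $(2d+1)$-witness, and
$$\langle\phi_t\otimes\phi_x,F(\phi_t\otimes\phi_x)\rangle=e^{-|t|^2-|x|^2}\bigl(1+2\langle t,x\rangle\bigr).\tag{5}$$
All implied constants below are absolute.

**First example.** Let $T$ be uniform on $\{\pm d^{-1/2}\}^d$, and let $X=sT$ and $Y=-sT$ for small $s>0$. By (5), $\|\Lambda\|_{(k)}\ge4se^{-1-s^2}$. In trace norm,
$$\Delta_t=2s(e_0t^\top+te_0^\top)+O(s^2).$$
Given a partition, let $u_j$ be a unit vector in the direction of $\mathbb E[\mathbf 1_{S_j}T]$. Each $\langle u_j,T\rangle$ is sub-Gaussian with variance parameter $1/d$. Therefore
$$\sum_j\|\Lambda_{S_j}\|_1\le4s\,\mathbb E\max_j\langle u_j,T\rangle+O(s^2)\le4s\sqrt{\frac{2\log N}{d}}+O(s^2).$$
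Letting $s\to0$ gives
$$\log N(k,\rho)\ge\rho^2d/(2e^2).\tag{6}$$
In particular, $N(k,\rho)\ge2$. This proves the lower bound for $\rho\le1-\varepsilon_0$, for any fixed $\varepsilon_0>0$.

**Second example.** Let $\alpha>0$ be small. Take $\omega$ uniform on $[-1,1]^d$, and put $T=\alpha\omega/\sqrt d$ and $\tau=\mathbb E|T|^2=\alpha^2/3$. Let $T'$ be an independent copy of $T$. We first take $X=T$, $Y=4T'$ and $\eta=\alpha$, and convert to $\eta=1$ at the end. By (5),
$$\operatorname{Tr}(F\Lambda)=\mathbb E\bigl[e^{-2|T|^2}(1+2|T|^2)\bigr]-\alpha\,\mathbb E\,e^{-|T|^2-16|T'|^2}=1-\alpha+17\alpha\tau+O(\alpha^4).\tag{7}$$
This quantity is at most one.

Since $\operatorname{Tr}\Delta_t=1-\alpha$, every partition satisfies
$$\sum_j\|\Lambda_{S_j}\|_1=1-\alpha+2\sum_j\operatorname{Tr}(\Lambda_{S_j})_-,\tag{8}$$
where $\operatorname{Tr}A_-=\max_{0\preceq P\preceq I}(-\operatorname{Tr}PA)$. We now bound these negative parts.

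Write $\phi_x=e^{-|x|^2/2}y_x+r_x$, where $y_x=e_0+x$ and $|r_x|^2\le|x|^4/2$. For $|x|\le1/2$,
$$\tfrac14y_xy_x^\top-r_xr_x^\top\preceq\phi_x\phi_x^\top\preceq2y_xy_x^\top+2r_xr_x^\top.$$
Fix $S$ with probability $p_S>0$. Put $m_S=\mathbb E[T\mid S]$ and $\Sigma_S=\operatorname{Cov}(\omega\mid S)$. The last display gives $\Lambda_S/p_S\succeq M_S-R_S$, where $R_S\succeq0$ has trace $O(\alpha^4)$ and
$$M_S=\tfrac14\mathbb E[y_Ty_T^\top\mid S]-2\alpha\,\mathbb E[y_{4T'}y_{4T'}^\top].$$
For $w\in\mathbb R^d$, the quadratic form of $M_S$ at $ae_0+w$ equals
$$\tfrac14(a+\langle w,m_S\rangle)^2-2\alpha a^2+\frac\tau d\,w^\top\bigl(\tfrac34\Sigma_S-32\alpha I\bigr)w.$$
For $\alpha\le1/16$, the first two terms sum to at least $-4\alpha\langle w,m_S\rangle^2$. Let $n_S$ be the number of eigenvalues of $\Sigma_S$ below $43\alpha$. It follows that
$$\operatorname{Tr}(\Lambda_S)_-\le p_S\Bigl(4\alpha|m_S|^2+32\alpha\tau\frac{n_S}d+O(\alpha^4)\Bigr).\tag{9}$$

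Next we show that a category with large $n_S$ has small probability. Given $S$, the vector $\omega$ has differential entropy $\log(2^dp_S)$. The Gaussian maximizes entropy for a given covariance, so
$$4^dp_S^2\le(2\pi e)^d\det\Sigma_S.$$
Also, $\det\Sigma_S\le(43\alpha)^{n_S}e^{\operatorname{Tr}\Sigma_S}$ and $\operatorname{Tr}\Sigma_S\le d$. With $\ell=\log\frac1{43\alpha}$, these inequalities give
$$n_S\,\ell\le3d+2\log(1/p_S).$$
Suppose that $\ell\ge48$ and $\log N\le d\ell/32$. Averaging over a partition into $N$ sets gives
$$\sum_jp_{S_j}\frac{n_{S_j}}d\le\frac{3d+2\log N}{d\ell}\le\frac18.$$
Jensen's inequality gives $\sum_jp_{S_j}|m_{S_j}|^2\le\tau$. By (8) and (9),
$$D_N\le1-\alpha+16\alpha\tau+O(\alpha^4).$$
Compare this with (7), recalling that $\alpha\tau=\alpha^3/3$. For $\alpha$ below an absolute constant,
$$D_N<(1-\alpha^3/4)\operatorname{Tr}(F\Lambda).\tag{10}$$

To obtain $\eta=1$, append one coordinate to the outputs. The test model outputs $(T,1)$ with probability $1/(1+\alpha)$, and $(4T',-1)$ otherwise. The reference model does the same with the last coordinate negated.

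Gaussian features factor as $\psi_{(x,\pm1)}=\phi_x\otimes\chi_\pm$. Hence $\Delta_t$ is replaced by $\Delta_t\otimes J/(1+\alpha)$, where $J=\chi_+\chi_+^\top-\chi_-\chi_-^\top$ has rank two. Replace $F$ by $F\otimes\operatorname{sign}(J)$, which has rank $4d+2\le k$. Both sides of (10) are then multiplied by $\|J\|_1/(1+\alpha)$, so the inequality persists.

Taking $\varepsilon=\alpha^3/4$ gives
$$\log N(k,1-\varepsilon)>d\ell/32=\Omega(k\log(1/\varepsilon))$$
for all $\varepsilon$ below an absolute constant $\varepsilon_0$. Together with (6), this completes the proof. $\square$

### A.4 Proof of Theorem 2

Let $v$ be a unit eigenvector of $\Lambda$ with eigenvalue $\lambda$. Define $V:\mathcal H_T\to\mathcal H_X$ by $\langle Va,b\rangle=\langle v,a\otimes b\rangle$. Then
$$\|V\|_F=1,\qquad\lambda=\mathbb E\bigl[(V\phi_T)^\top\Delta_T\,V\phi_T\bigr].\tag{11}$$
Let $g$ be standard Gaussian in $\mathcal H_T$, and put $b=Vg$, so that $\mathbb E|b|^2=1$. For $q>0$, define
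$$S=\{t:|\langle g,\phi_t\rangle|>q\},\qquad p_q=\mathbb P(|Z|>q),\qquad\kappa_q=\mathbb E[(Z^2-1)\mathbf 1_{|Z|>q}].$$
Decomposing $g$ along $\phi_t$ gives $\mathbb E_g[\mathbf 1_S(t)gg^\top]=p_qI+\kappa_q\phi_t\phi_t^\top$. By (11),
$$\mathbb E_g\bigl[b^\top(\Lambda_S-p_q\Lambda_{\mathcal T})b\bigr]=\kappa_q\lambda.\tag{12}$$
Since $\Lambda_S-p_q\Lambda_{\mathcal T}=(1-p_q)\Lambda_S-p_q\Lambda_{S^c}$, we obtain $\kappa_q|\lambda|\le\sup_{S'}\|\Lambda_{S'}\|$. Integration by parts gives $\kappa_1=\kappa$, which proves the first bound.

The second bound is trivial if $\lambda_+(\Lambda)=0$. Otherwise take $\lambda=\lambda_+(\Lambda)$. Then (12) gives $\beta\ge\kappa_q\lambda-p_q\lambda_0$, and the choice $q^2=1+\lambda_0/\lambda$ gives the claim.

For sharpness, use linear kernels and $\eta=1$. Let $T$ and $Y$ be independent and uniform on the unit sphere of $\mathbb R^d$, and let $X=T$. Then $\Delta_t=tt^\top-I/d$. The test vector $d^{-1/2}\sum_ie_i\otimes e_i$ shows that $\|\Lambda\|\ge(1-1/d)/d$. For unit $b$, the variable $\langle b,T\rangle^2-1/d$ has mean zero, so
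$$|b^\top\Lambda_Sb|\le\mathbb E\bigl(\langle b,T\rangle^2-1/d\bigr)_+=\frac{\kappa+o(1)}d.$$
The last step holds because $d\langle b,T\rangle^2$ converges in law to $Z^2$ with bounded second moments. $\square$

### A.5 Proof of Theorem 3

**The universal guarantee.** Let $\lambda$ be small and suppose that $\lambda_+(\Lambda)\ge\lambda$. Take $V$ as in (11) for the largest eigenvalue. We work in the range of $V$, in the basis of left singular vectors, with singular values $\sigma_i>0$. Then $\sum_i\sigma_i^2=1$, and $u=V\phi_t$ satisfies $\sum_iu_i^2/\sigma_i^2\le1$. Put
$$s=\lambda-\lambda^2,\quad m=c_*/\sqrt s\ge1,\quad a_i=\sigma_i^2/m,\quad n_i=\min(a_i,s),\quad y_i=a_i/n_i.$$
Let $\mu=\mathcal N(0,\operatorname{diag}a_i)$ and $\nu_t=\mathcal N(u,\operatorname{diag}n_i)$, and set $f_t(z)=(z^\top\Delta_tz)_+$.

For fixed $z$, the category $\{t:z^\top\Delta_tz>0\}$ shows that $\mathbb E_Tf_T(z)\le\beta|z|^2$. Also, $\operatorname{Tr}(\operatorname{diag}(n_i)\Delta_t)\ge-s$. Together with (11), these facts give
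$$\mathbb E_T\mathbb E_\mu f_T\le\beta/m\le\beta,\qquad\mathbb E_T\mathbb E_{\nu_T}f_T\ge\lambda-s=\lambda^2.\tag{13}$$

It remains to compare $\nu_t$ with $\mu$. The set $\mathcal I=\{i:y_i>1\}$ satisfies $|\mathcal I|\le\sum_{\mathcal I}y_i\le1/(ms)$. Under $\nu_t$, write $z_i=u_i+\sqrt{n_i}\,g_i$. Then
$$\log\frac{d\nu_t}{d\mu}(z)=K_t+\sum_i\frac{u_i\sqrt{n_i}}{a_i}g_i-\frac12\sum_{\mathcal I}\Bigl(1-\frac1{y_i}\Bigr)(g_i^2-1),\tag{14}$$
where
$$K_t=\frac12\sum_i\frac{u_i^2}{a_i}+\frac12\sum_{\mathcal I}\Bigl(\log y_i-1+\frac1{y_i}\Bigr).$$
For $y\ge1$, the definition of $c_*$ and the AM–GM inequality give
$$\log y\le2c_*\sqrt{y-1}\le c_*^2y+1-1/y.$$
Hence $K_t\le m/2+c_*^2/(2ms)=c_*/\sqrt s$.

The linear term in (14) is Gaussian with variance at most $m$. For the quadratic term, use $\mathbb Ee^{-a(g_i^2-1)}\le e^{a^2}$ for $a\ge0$. Put $w=\log(96/\lambda^4)$. By two Chernoff bounds, outside an event of $\nu_t$-probability at most $2e^{-w}$, the quantity (14) is at most
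$$R=\frac{c_*}{\sqrt s}+\sqrt{2mw}+\sqrt{\frac w{ms}}=\frac{c_*+o(1)}{\sqrt\lambda}.$$
We have $f_t(z)\le|z|^2$ and $\mathbb E_{\nu_t}|z|^4\le3(\mathbb E_{\nu_t}|z|^2)^2\le12$. By Cauchy–Schwarz, the exceptional event contributes at most $\sqrt{24e^{-w}}=\lambda^2/2$ to $\mathbb E_{\nu_t}f_t$. Now (13) gives
$$\beta\ge\tfrac12\lambda^2e^{-R}.$$
This bound is continuous in $\lambda$, so it survives the finite-dimensional approximation.

**A matching example.** Let $x$ attain the maximum defining $c_*$, and let $d=\lfloor1/(x\sqrt\lambda)\rfloor$. Use linear kernels. The prompt $T$ is uniform on the unit sphere of $\mathbb R^d$, and outputs are unit vectors in $\mathbb R^d\oplus\mathbb R^D$.

The reference model outputs a uniform unit vector of $\mathbb R^d$ orthogonal to $T$. The test model outputs $T$ with probability $a=1/(x^2(d-1))$, and otherwise a uniform unit vector of $\mathbb R^D$. The test vector $d^{-1/2}\sum_{i\le d}e_i\otimes e_i$ gives $\lambda_+(\Lambda)\ge a/d\ge\lambda$.

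For a unit vector $b=(b_1,b_2)$,
$$b^\top\Delta_tb\le\frac{(1+x^{-2})\langle b_1,t\rangle^2-|b_1|^2}{d-1}+\frac1D.$$
The first term is at most one. It is positive only if the squared cosine between $b_1$ and $t$ exceeds $x^2/(1+x^2)$. This cosine has density at most $\sqrt d\,(1-u^2)^{(d-3)/2}$ on $[-1,1]$. Thus
$$\beta\le2\sqrt d\,(1+x^2)^{-(d-3)/2}+1/D.$$
Letting $D\to\infty$ gives $\beta_*(\lambda)\le\exp(-(c_*-o(1))/\sqrt\lambda)$.

**Gaussian kernels.** The universal guarantee already applies, so we only need an example. Let $\gamma$ be standard Gaussian measure on $\mathbb R^d$. Let $P_r$ be the law of a jointly Gaussian pair $(G,G')$ with marginals $\gamma$ and cross-covariance $rI$.

**Lemma 2.** *For $0<r<1$ and measurable $A,B\subseteq\mathbb R^d$,*
$$\sqrt{P_r(A\times B)\,P_{-r}(A\times B)}\ge P_0(A\times B)^{(1+r^2)/(1-r^2)}.$$

*Proof.* Assume that $H=-\log P_0(A\times B)$ is finite. Talagrand's inequality [12] states that $W_2^2(\pi,\gamma)\le2\,\mathrm{KL}(\pi\|\gamma)$, and the optimal transport from $\gamma$ is given by a map [13]. Hence there are maps $x\mapsto x+u(x)$ and $x\mapsto x+w(x)$ that send $\gamma$ to $\gamma(\cdot\mid A)$ and $\gamma(\cdot\mid B)$, with $\|u\|_2^2+\|w\|_2^2\le2H$ in $L^2(\gamma)$.

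Let $\pi_\pm$ be the law of $(U,U')=(G+u(G),G'+w(G'))$ under $P_{\pm r}$. Since $\pi_\pm(A\times B)=1$,
$$-\log P_{\pm r}(A\times B)\le\mathrm{KL}(\pi_\pm\|P_{\pm r})=H+I(U;U')-\mathbb E_\pm\log\frac{dP_{\pm r}}{dP_0}(U,U').$$
Data processing bounds the mutual information by $I(G;G')=-\frac d2\log(1-r^2)$. Inserting the Gaussian density gives
$$-\log P_{\pm r}(A\times B)\le H+\frac{r^2\,\mathbb E(|U|^2+|U'|^2)\mp2r\,\mathbb E_\pm\langle U,U'\rangle}{2(1-r^2)}.\tag{15}$$
Put $\Gamma=d+\mathbb E\langle G,u(G)+w(G)\rangle$. Then
$$\mathbb E(|U|^2+|U'|^2)=2\Gamma+\|u\|_2^2+\|w\|_2^2,\qquad\mathbb E_\pm\langle U,U'\rangle=\pm r\Gamma+\sum_{j\ge0}(\pm r)^j\langle u_j,w_j\rangle,$$
where $u_j$ and $w_j$ are the Hermite components of degree $j$.

Average (15) over the two signs. The terms in $\Gamma$ and the even degrees cancel, and the sum over odd degrees has absolute value at most $r\|u\|_2\|w\|_2$. The average is therefore at most
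$$H+\frac{r^2(\|u\|_2+\|w\|_2)^2}{2(1-r^2)}\le H\,\frac{1+r^2}{1-r^2}.\qquad\square$$

For large $d$, put $\delta=6/\sqrt d$ and $r=\sin(\pi\delta/2)$. Under $P_{\pm r}$, the signs of $G_i$ and $G_i'$ have correlation $\pm\delta$. Define the prompt and the reference output by
$$(T,Y)=d^{-1/2}(\operatorname{sign}G,\operatorname{sign}G'),\qquad(G,G')\sim\tfrac{100}{101}P_{-r}+\tfrac1{101}P_r.$$
The test model ignores the prompt. With probability $10/101$ it outputs a uniform point $X_0$ of $\{\pm d^{-1/2}\}^d$, and otherwise it outputs a sample from $\mathcal N(0,L^2I)$.

Let $v=\delta\,e_0\otimes e_0+\sum_{i=1}^de_i\otimes e_i$, so that $|v|^2\le d+1$. For unit $t$ and $x$, we have $\langle v,\phi_t\otimes\phi_x\rangle=e^{-1}(\delta+\langle t,x\rangle)$. In the two reference components, $\langle T,Y\rangle$ has mean $-\delta$ and $\delta$ respectively, and variance at most $1/d$. Dropping the nonnegative contribution of $\mathcal N(0,L^2I)$ gives
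$$e^2\,v^\top\Lambda v\ge\frac{10}{101}\delta^2-\frac4{101}\delta^2-\frac1d\ge\frac1d.$$
Thus $\lambda_+(\Lambda)\ge1/(e^2d(d+1))$.

Now fix a prompt set $S$ and an output set $A$. Put $p=\mathbb P(T\in S,X_0\in A)$ and $\vartheta=2r^2/(1-r^2)=\Theta(1/d)$. By Lemma 2 and AM–GM, $\mathbb P(T\in S,Y\in A)\ge\frac{20}{101}p^{1+\vartheta}$. Therefore
$$\tfrac{10}{101}\,p-\mathbb P(T\in S,Y\in A)\le\tfrac{10}{101}\,p\,(1-2p^\vartheta)\le2^{-1/\vartheta}.$$

For unit $b$, the function $x\mapsto\langle b,\phi_x\rangle^2$ takes values in $[0,1]$. Integrating the last inequality over its level sets gives
$$\beta\le2^{-1/\vartheta}+\|C_L\|,$$
where $C_L$ is the kernel covariance of $\mathcal N(0,L^2I)$. For independent samples $X',X''$ from that law, $\|C_L\|_F^2=\mathbb Ee^{-|X'-X''|^2}$, which tends to zero as $L\to\infty$. So $\beta\le e^{-\Omega(d)}$ for large $L$.

Taking the largest $d$ with $e^2d(d+1)\le1/\lambda$ gives $\lambda_+(\Lambda)\ge\lambda$ and $\beta\le\exp(-\Omega(1/\sqrt\lambda))$. $\square$
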